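# Spectral Recovery and a Phase Transition in Stick-Breaking Half-Weighted Models with Generic Finite-State Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The stick-breaking half-weighted model (SB-HWM) is an infinite hidden Markov model (HMM) designed to infer the dominant eigenvalues of a metastable system when their number is unknown. It was justified by a prior moment bound and by simulations. We analyze its posterior.

Suppose that $N$ observations in $K$ bins come from a stationary reversible HMM with $m$ states, $2\le m\le K$. Use the untruncated SB-HWM with concentration $\alpha_w$, and with coupling and emission shape parameters at least one. Put $\alpha_c=(K-2)m(m-1)$. For Lebesgue-almost every such HMM we prove two results. If $\alpha_w<\alpha_c$, the posterior recovers the whole spectrum: the $m$ true eigenvalues and projected eigenfunctions are found to within $N^{-1/2+o(1)}$, and the infinitely many remaining eigenvalues have $\ell^2$ norm $N^{-1/4+o(1)}$. In particular, the number of dominant eigenvalues is estimated consistently. If $\alpha_w>\alpha_c$, the largest remaining eigenvalue has modulus at least $N^{-1/6-o(1)}$. Thus $\alpha_c$ is the exact location of a jump in the rate. Consistency for $\alpha_w\ge\alpha_c$ is left open.

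## 1 INTRODUCTION

Molecules and many other systems in equilibrium are modeled by reversible Markov processes. When such a process is metastable, a few eigenvalues of its propagator determine the slow relaxation times, and the corresponding eigenfunctions describe the slow transitions. These quantities usually have to be inferred from a trajectory that records only which of $K$ bins the system occupies.

Markov state models (Prinz et al., 2011) treat the bin sequence as a Markov chain, at the price of a discretization bias. Noé et al. (2013) fit a reversible HMM instead, which requires the number $m$ of dominant eigenvalues as an input. Infinite HMMs (Teh et al., 2006; Fox et al., 2011) need no such input, but Wu (2014) observed that they report large eigenvalues which the system does not have. He introduced the SB-HWM, showed that its eigenvalues decay geometrically in prior expectation, and found in simulations that the spurious eigenvalues become small.

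This leaves open whether the posterior actually recovers the spectrum. Consistency for the law of the observations would not settle the question, because HMMs with very different spectra can generate exactly the same law. The answer depends on how the prior divides its mass among all the ways of explaining the data.

The closest theory concerns finite models with too many components. Rousseau and Mengersen (2011) found a threshold in the Dirichlet parameter of an overfitted mixture, below which the surplus components are emptied. Gassiat and Rousseau (2014) obtained contraction rates for finite HMMs of unknown order, and described the parameter posterior when two states are fitted to one. Van Havre et al. (2016) designed priors that empty the surplus states of a finite HMM. Vernet (2015) proved consistency for the transition matrix when the number of states is known. For infinite mixtures, Miller and Harrison (2014) showed that Dirichlet and Pitman–Yor priors are inconsistent for the number of components. We know of no earlier theorem on the posterior of the spectrum of an infinite HMM.

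In this paper we prove such a theorem for the untruncated SB-HWM, with coupling and emission shape parameters at least one. It holds for almost every reversible HMM with $2\le m\le K$ states. Below the critical concentration $\alpha_c=(K-2)m(m-1)$, the posterior recovers the spectrum and the largest spurious eigenvalue has order $N^{-1/4+o(1)}$. Above $\alpha_c$, that eigenvalue is at least $N^{-1/6-o(1)}$.

We follow Rousseau and Mengersen (2011) in comparing prior masses near the true law. Here there are three further obstacles: the surplus states are infinite in number, their effects can cancel, and the fitted chain can mix arbitrarily slowly.

Section 2 describes the model and Section 3 states the results. Section 4 derives them from a series of lemmas, which are proved in the supplementary material at the end. Section 5 discusses their use.

## 2 BACKGROUND

### 2.1 STICK-BREAKING HALF-WEIGHTED MODELS

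The SB-HWM (Wu, 2014) is built from the following independent variables:

- sticks $w_j=V_j\prod_{l<j}(1-V_l)$, with $V_j\overset{\rm iid}\sim\mathrm{Beta}(1,\alpha_w)$;
- couplings $\gamma_{jl}=\gamma_{lj}\sim\mathrm{Gamma}(\alpha_\gamma,\beta_\gamma)$;
- sticky weights $w^d_j\sim\mathrm{Gamma}(\alpha_d,\beta_d)$;
- emission vectors $b_j\sim\mathrm{Dir}(\alpha_b,\dots,\alpha_b)$ on $K$ bins, which form the rows of $B$.

Its half-weighted matrix is

$$H=\bar H/r,\qquad \bar h_{jl}=\gamma_{jl}\,(w_jw_l+w_jw_j^d\,1_{j=l}), \tag{1}$$

where $r$ is the spectral radius of $\bar H$. Almost surely $H$ is symmetric with positive, summable entries. Let $\psi$ be its positive unit eigenvector. The hidden chain $\{s_t\}$ has transition probabilities $a_{jl}=h_{jl}\psi_l/\psi_j$ and starts from its stationary law $(\psi_j^2)$. With $D_y=\operatorname{diag}(b_{jy})_j$, the likelihood of $\theta=(H,B)$ is

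$$P_\theta(y_0\cdots y_N)=\psi^\top D_{y_0}HD_{y_1}\cdots HD_{y_N}\psi. \tag{2}$$

We write $\Pi$ for the prior. The eigenvalues $\lambda_i$ of $H$ are ordered by decreasing modulus, with orthonormal eigenvectors $\psi^{(i)}$. The projected eigenfunctions are $\mathbf q_i=(\psi^\top D_y\psi^{(i)})_y\in\mathbb R^K$.

### 2.2 THE OBSERVED SYSTEM

Let $\Theta_m$ be the set of pairs $\theta_0=(H_0,B_0)$ with positive entries, where $H_0$ is a symmetric $m\times m$ matrix of spectral radius one and $B_0$ is an $m\times K$ stochastic matrix. It is a manifold of dimension

$$d=m(m+1)/2-1+m(K-1).$$

Formula (2) assigns to $\theta_0$ a stationary reversible HMM $P_0$. Objects belonging to $\theta_0$ carry the index $0$.

**Assumption 1.** *The data $y_0,\dots,y_N$ have law $P_0$ for some $\theta_0\in\Theta_m$, where $2\le m\le K$. The hyperparameters are fixed and positive, with $\alpha_\gamma\ge1$ and $\alpha_b\ge1$.*

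The last condition makes the coupling and emission densities bounded. Call $\theta_0$ *regular* if $B_0$ has rank $m$ and the eigenvalues of $H_0$ have distinct nonzero moduli. The regular points form an open set of full measure.

## 3 POSTERIOR DISTRIBUTION OF THE SPECTRUM

The data alone cannot exclude a spurious slow process.

**Example 2.** For $0<\lambda<1$, take

$$H=H_0\otimes\frac12\begin{bmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{bmatrix},$$

and give both copies of state $i$ the emission vector $b_i^0$. The observations have law $P_0$, yet $H$ has the arbitrary eigenvalue $\lambda$.

Our main result shows that, below a critical concentration, the SB-HWM posterior nevertheless discards such explanations. Define

$$R=\Big(\sum_{i>m}\lambda_i^2\Big)^{1/2},\qquad \alpha_c=(K-2)\,m(m-1).$$

**Theorem 3.** *Under Assumption 1, for Lebesgue-almost every $\theta_0\in\Theta_m$ and every $\eta>0$, the posterior probabilities of the following events tend to one in $P_0$-probability.*

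*(a) If $\alpha_w<\alpha_c$:*

$$\max_{i\le m}\Big(|\lambda_i-\lambda_i^0|+\min_\pm\|\mathbf q_i\pm\mathbf q_i^0\|\Big)\le N^{-1/2+\eta}, \tag{3}$$

$$N^{-1/4-\eta}\le|\lambda_{m+1}|\le R\le N^{-1/4+\eta}. \tag{4}$$

*(b) If $\alpha_w>\alpha_c$:*

$$|\lambda_{m+1}|\ge N^{-1/6-\eta}. \tag{5}$$

**Corollary 4.** *In case (a), the posterior probability that exactly $m$ eigenvalues exceed $N^{-1/5}$ in modulus tends to one. The same holds for any fixed threshold in $(0,|\lambda_m^0|)$.*

The following heuristic explains the threshold. Surplus states with sticks of size $x$ create eigenvalues of order $x$ and disturb the observed law by order $x^2$. Keeping all surplus sticks below $x$ has prior probability about $x^{\alpha_w}$. The disturbance has $\alpha_c/2$ components that no $m$-state HMM can absorb, and they cancel to statistical precision with probability about $(N^{-1/2}/x^2)^{\alpha_c/2}$. The product is proportional to $x^{\alpha_w-\alpha_c}$. For small $\alpha_w$ this favors $x=N^{-1/4}$. For large $\alpha_w$ it favors increasing $x$, at least until effects of order $x^3$ become visible at $x=N^{-1/6}$.

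## 4 ANALYSIS OF THE POSTERIOR

### 4.1 REDUCTION TO PRIOR PROBABILITIES

Write $\alpha=\alpha_w$ and $p=m(m-1)/2$, so that $\alpha_c=2p(K-2)$. Let $n$ be the largest power of two not exceeding $N$, and put

$$\delta=n^{-1/2},\qquad L=\log n,\qquad k=\lceil L^3\rceil,\qquad a_*=d+\alpha+1.$$

Constants $c,C>0$ may change from line to line, and $n$ is large. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $|a|\le CL^Cb$. In dimension $O(k)$ the usual norms are equivalent in this sense. We write $\Pr$ for the joint law of $\theta\sim\Pi$, its hidden path and its observations. An event is *negligible* if its probability is $O(n^{-a_*})$.

It suffices to work in a small compact neighborhood $\mathcal K$ of a regular point. Fix a $K\times m$ matrix $G$, with columns $g_i$, such that $B_0G$ is invertible on $\mathcal K$. Set

$$C_0=\big(H_0\operatorname{diag}(\psi^0)B_0G\big)^{-1},\qquad D_g=\sum_yg(y)D_y.$$

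**Lemma 5.** *Let $\theta_0\in\mathcal K$ and $\delta^{1/2}\le x\le\delta^{1/3}$. The set of $\theta$ for which $\mathrm{KL}(P_0\|P_\theta)\le C$ on $(y_0,\dots,y_N)$ has prior mass at least $c\,\delta^d\,\Phi(x)$, where*

$$\Phi(x)=x^{\alpha-\alpha_c}\delta^{\alpha_c/2}.$$

Note that $\Phi(\delta^{1/2})=\delta^{\alpha/2}$. Let $\mathcal Y(\theta_0)$ be the event that every word of length at most five occurs in $y_0,\dots,y_n$ with a frequency within $L\delta$ of its $P_0$-probability.

**Lemma 6.** *Let $\mathcal B_n$ be sets of parameters.*

*(i) Suppose that for some $x_n\in[\delta^{1/2},\delta^{1/3}]$,*

$$\Pr\Big(\mathcal B_n\cap\bigcup_{\theta_0\in\mathcal K}\mathcal Y(\theta_0)\Big)\le n^{-c}\,\Phi(x_n).$$

*Then for almost every $\theta_0\in\mathcal K$, the posterior probability of $\mathcal B_n$ tends to zero in $P_0$-probability.*

*(ii) The same conclusion holds at a given $\theta_0\in\mathcal K$ if $\mathcal B_n\cap\mathcal Y(\theta_0)$ is negligible.*

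### 4.2 APPROXIMATELY INVARIANT FRAMES

A slowly mixing chain can produce word frequencies far from its own stationary probabilities. We therefore replace $\psi$ by the unit vector $\varphi\ge0$ for which $\varphi_j^2$ is the fraction of $s_0,\dots,s_n$ equal to $j$. Under $\Pr$, the matrix $B$ is independent of $(w,\gamma,w^d,\varphi)$.

Let $\mathcal G$ be the event that:

- $\sum_{j>k}w_j\le1/n$ and $r\ge n^{-3a_*}$;
- $\gamma_{jl},w_j^d\le L^2$ for all $j,l\le k$;
- the entries of $H$ outside its leading $k\times k$ block sum to at most $e^{-L^2}$.

We say that $(\theta,\varphi)$ *matches* $\theta_0\in\mathcal K$ if $\mathcal G$ holds, $\varphi$ is supported on $[k]=\{1,\dots,k\}$, $\varphi^\top H\varphi\ge1-L^5/n$, and

$$\big|\varphi^\top D_{y_0}H\cdots HD_{y_\ell}\varphi-P_0(y_0\cdots y_\ell)\big|\le L^3\delta\quad\text{for all words with }\ell\le4. \tag{6}$$

**Lemma 7.** *Outside a single negligible event, $(\theta,\varphi)$ matches every $\theta_0\in\mathcal K$ for which $\mathcal Y(\theta_0)$ occurs.*

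When working with a match we replace $H$ by its leading block, which changes (6) by $O(e^{-L^2})$. The symbols $\lambda_i$, $\psi$ and $R$ keep their meaning. On $\mathcal G$,

$$r\lesssim1,\qquad \max_jw_j\ge\frac1{2k},\qquad h_{jj}\lesssim\frac{w_j}r,\qquad h_{jl}\lesssim\frac{w_jw_l}r\quad(j\ne l). \tag{7}$$

**Lemma 8.** *For a match, let $V=[D_{g_1}\varphi,\dots,D_{g_m}\varphi]$ and $U=HVC_0$. Then*

$$U^\top D_yU=D_y^0+\tilde O(\delta),\qquad U^\top D_yHD_{y'}U=D_y^0H_0D^0_{y'}+\tilde O(\delta), \tag{8}$$

$$HD_yU=UH_0D_y^0+\tilde O(\sqrt\delta),\qquad \varphi=U\psi^0+\tilde O(\sqrt\delta). \tag{9}$$

Summing over $y$ gives $U^\top U=I+\tilde O(\delta)$ and $HU=UH_0+\tilde O(\sqrt\delta)$. The row $u_j$ of $U$ expresses the fitted state $j$ in terms of the true states. We next measure how far these rows are from the coordinate axes.

For $\rho>0$, let $X(\rho)$ be the $k\times p$ matrix with entries

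$$X(\rho)_{j,\{i,i'\}}=\frac{u_{ji}u_{ji'}}{|u_j|+\rho},\qquad i<i'.$$

Put $\rho_0=\sqrt\delta\,e^{\sqrt L}$. For $q\in\{1,p\}$, let $\rho_q$ be the smallest $\rho$ in the grid $\{\rho_0,2\rho_0,4\rho_0,\dots\}$ at which the $q$-th largest singular value of $X(\rho)$ is less than $\rho$. Since $\|X(\rho)\|\le C$, only $O(L)$ grid values occur.

### 4.3 THE PRIOR COST OF A MATCH

In the next four lemmas, a match means a match with some $\theta_0\in\mathcal K$. The first says that rows far from the axes require a coincidence among the emissions.

**Lemma 9.** *For $q\in\{1,p\}$ and each grid value $\rho$, the conditional probability given $(w,\gamma,w^d,\varphi)$ of a match with $\rho_q=\rho$ is at most $n^{o(1)}(\delta/\rho^2)^{q(K-2)}$.*

A small value of $\rho_p$, on the other hand, requires a shortage of sticks.

**Lemma 10.** *For a suitable $C$, let $\mathcal F(\rho)$ be the event that at most $CL/\log L$ sticks exceed $\rho L^C$. Outside a negligible event, every match with $\rho_p=\rho$ lies in $\mathcal F(\rho)$. Moreover, for fixed $\varepsilon>0$,*

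$$\Pi(\mathcal F(\rho))\le\rho^\alpha n^{o(1)},\qquad \Pi\big(\mathcal G\cap\mathcal F(\rho)\cap\{r<n^{-\varepsilon}\}\big)\le\rho^\alpha n^{-\varepsilon+o(1)}.$$

When $\rho_1$ is small, the fitted chain is nearly lumpable into the true one, as in Example 2. A large spurious eigenvalue then has an additional cost.

**Lemma 11.** *There is $C$ such that, for all small fixed $\varepsilon>0$ and all $\zeta\ge\sqrt\delta$, the probability of a match with $\rho_1\le\sqrt\delta\,n^\varepsilon$, $r\ge n^{-\varepsilon}$ and $R\ge\zeta$ is at most $n^{C\varepsilon}\delta^{\alpha/2}\sqrt\delta/\zeta$.*

Very small spurious eigenvalues are also costly.

**Lemma 12.** *For $1/n\le\zeta\le\delta^{1/3}$, all matches with $|\lambda_{m+1}|\le\zeta$ lie in an event that is determined by $(w,\gamma,w^d)$ and has probability $\lesssim\zeta^\alpha$.*

### 4.4 PROOF OF THEOREM 3

It suffices to treat countably many small values of $\eta$. By Lemmas 6 and 7, we need only bound probabilities of matches.

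*Upper bound in (4).* Let $\alpha<\alpha_c$, and fix the values of $\rho_1$ and $\rho_p$. Take the geometric mean of the two bounds in Lemma 9, with weight $\alpha/\alpha_c$ on $q=p$. The conditional probability of such a match is at most

$$n^{o(1)}(\delta/\rho_p^2)^{\alpha/2}(\delta/\rho_1^2)^{c_*},\qquad c_*=(1-\alpha/\alpha_c)(K-2)>0.$$

Integrate over the events in Lemma 10 and sum over the grid values. This gives two bounds:

- Matches with $\rho_1>\sqrt\delta\,n^\varepsilon$ have probability at most $\delta^{\alpha/2}n^{-2c_*\varepsilon+o(1)}$.
- Matches with $r<n^{-\varepsilon}$ have probability at most $\delta^{\alpha/2}n^{-\varepsilon+o(1)}$.

By Lemma 11, the remaining matches with $R\ge\sqrt\delta\,n^\eta$ have probability at most $\delta^{\alpha/2}n^{C\varepsilon-\eta}$. Choose $\varepsilon$ small and apply Lemma 6(i) with $x_n=\sqrt\delta$.

*Lower bound in (4).* Apply Lemma 12 with $\zeta=\sqrt\delta\,n^{-\eta}$, and then Lemma 6(i) with $x_n=\sqrt\delta$.

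*Proof of (5).* Let $\alpha>\alpha_c$ and $\zeta=\delta^{1/3}n^{-\eta}$. By Lemmas 9, 10 and 12, matches with $\rho_p=\rho$ and $|\lambda_{m+1}|\le\zeta$ have probability, up to a negligible term, at most

$$n^{o(1)}(\delta/\rho^2)^{\alpha_c/2}\min(\rho,\zeta)^\alpha\le n^{o(1)}\delta^{\alpha_c/2}\zeta^{\alpha-\alpha_c}=n^{-\eta(\alpha-\alpha_c)+o(1)}\,\Phi(\delta^{1/3}).$$

Sum over $\rho$ and apply Lemma 6(i) with $x_n=\delta^{1/3}$.

*Proof of (3).* By (4) and Lemmas 6(ii) and 7, it suffices to show that every match with $\theta_0$ having $R\le\sqrt\delta\,n^{\eta/3}$ satisfies (3).

By Lemma 8, $H$ has an eigenvalue within $o(1)$ of each $\lambda_i^0$. Its other eigenvalues are $o(1)$, so its spectral gap is bounded below. Hence $\varphi^\top H\varphi\ge1-L^5/n$ implies $\varphi=\psi+\tilde O(\delta)$.

Now $[\psi^\top D_yH^tD_{y'}\psi]_{y,y'}=\sum_i\lambda_i^t\mathbf q_i\mathbf q_i^\top$. Put $Y=[\lambda_1\mathbf q_1,\dots,\lambda_m\mathbf q_m]$, $\Delta=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ and $e=\delta n^{2\eta/3}$. Using (6) for $t=2,3$, we get

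$$YY^\top=Y_0Y_0^\top+O(e),\qquad Y\Delta Y^\top=Y_0\Delta_0Y_0^\top+O(e).$$

Since $Y_0$ has rank $m$, the first relation gives $Y=Y_0\Omega+O(e)$ with $\Omega$ orthogonal. The second gives $\Omega\Delta\Omega^\top=\Delta_0+O(e)$. The moduli $|\lambda_i^0|$ are distinct and nonzero, so $\Delta=\Delta_0+O(e)$ and $\Omega=\operatorname{diag}(\pm1)+O(e)$. This proves (3). ∎

## 5 APPLICATIONS

Two practical consequences hold in the setting of Theorem 3.

First, the concentration can be chosen without knowing $m$. If $K\ge3$, any $\alpha_w<2(K-2)$ is below the threshold for every $2\le m\le K$. In particular, $\alpha_w=1$ always is. For three states and five bins, the dimensions of the alanine dipeptide study in Wu (2014), the threshold is $18$. Molecular data need not satisfy Assumption 1 exactly.

Second, the theorem predicts the slowest spurious relaxation time. At lag time $\tau$, an eigenvalue $\lambda$ corresponds to the timescale $-\tau/\log|\lambda|$. Below the threshold, the timescale of $\lambda_{m+1}$ is $(4+o(1))\,\tau/\log N$. Above it, this timescale is at least $(6-o(1))\,\tau/\log N$.

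## 6 CONCLUSION

Under Assumption 1 and for almost every true parameter, the SB-HWM with $\alpha_w<\alpha_c$ recovers both the dominant eigenpairs and their number. The constant $\alpha_c$ is exactly where the $N^{-1/4}$ law for spurious eigenvalues breaks down.

We have not proved an upper bound on the spurious eigenvalues for $\alpha_w\ge\alpha_c$, nor decided whether any regular parameter belongs to the exceptional null set. Priors truncated at a fixed number of states, and systems with infinitely many nonzero eigenvalues, also remain to be treated.

## SUPPLEMENTARY MATERIAL

### A. TWO TOOLS

*Sticks.* If $\chi\sim\mathrm{Gamma}(\alpha,1)$ is independent of $w$, then $\{\chi w_j\}$ is a Poisson process with intensity $\alpha e^{-u}\,du/u$ (Kingman, 1993, Chapter 9). Let $f$ be nonincreasing with values in $[0,1]$. On $\{\chi\le1\}$ we have $f(w_j)\le f(\chi w_j)$. Independence and Campbell's formula therefore give

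$$\mathbb E\prod_jf(w_j)\le C\exp\Big(-\alpha\int_0^1(1-f(u))\frac{du}u\Big). \tag{10}$$

Consequently, for fixed $c>0$, a fixed integer $q$ and $1/n\le x\le1$,

$$\mathbb E\Big[1_{\mathcal G}\sum_{S\subset[k],\,|S|=q}\ \prod_{j\in[k]\setminus S}\min\{1,(x/w_j)^c\}\Big]\lesssim x^\alpha. \tag{11}$$

Indeed, take $f(u)=\max\{1/L,\min\{1,(x/u)^c\}\}$. On $\mathcal G$, each product in (11) is at most $L^q\prod_jf(w_j)$. The integral in (10) is at least $\log(1/x)-1-1/c$.

*Row selection.* Let $\Xi$ be a $k\times m$ matrix of rank $m$, and let $S$ be a set of $m$ rows maximizing $|\det\Xi_S|$. By Cramer's rule,

$$\Xi=Y\Xi_S,\qquad Y_S=I,\qquad |Y_{ji}|\le1. \tag{12}$$

Hence the singular values of $\Xi$ and $\Xi_S$ agree up to polylogarithmic factors.

### B. PROOF OF LEMMA 5

Call the states $1,\dots,m$ the core (block index $c$) and the others surplus (block index $g$). Assign one of the states $m+1,\dots,m+p$ to each pair $\{i,i'\}$ of core states. Let $c_1>0$ be a small constant.

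*Sticks and surplus couplings.* With probability at least $cx^\alpha$ the following hold:

- The core sticks are at least $c$, and the $p$ assigned sticks are of order $x$.
- The row of $\bar H_{gc}$ assigned to $\{i,i'\}$ is within $c_1x$ of $x(e_i+e_{i'})^\top H_0$.
- The entries of $\bar H$ in rows beyond $m+p$ sum to at most $c_1x$, and $\|\bar H_{gg}\|\le Cx$.

To see this, require $1-V_m\in[x,2x]$, which has probability of order $x^\alpha$. Require $1-V_{m+p}$ to be below a small constant, and the other $V_j$ with $j<m+p$ to lie in $[1/3,2/3]$. The conditions on the assigned states then have probability bounded below, because $H_0$ has positive entries. Markov's inequality handles the later rows.

*Surplus emissions.* For $r_0\in[1,2]$ put

$$W=\bar H_{gc}(r_0H_0)^{-1},\qquad \nu_{ii'}=\sum_{j>m}W_{ji}W_{ji'}\,b_j.$$

We require

$$\operatorname{dist}\big(\nu_{ii'},\operatorname{span}(b_i^0,b_{i'}^0)\big)\le\delta\qquad(i<i'). \tag{13}$$

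It suffices to arrange this for $r_0=1$. The map from the $p$ assigned emission vectors to $(\nu_{ii'}/x^2)_{i<i'}$ is then affine and within $O(c_1)$ of the identity. Each image vector lies in a fixed hyperplane of constant coordinate sum, which meets the span in (13) in a line. The image vectors have a joint density bounded below near the multiples of $(b_i^0+b_{i'}^0)/2$ in these hyperplanes. Each line has codimension $K-2$, so (13) has probability at least $c(\delta/x^2)^{p(K-2)}$.

*The core.* Define $T=I+O(x^2)$ as follows. Let $T_{ii'}b_i^0+T_{i'i}b_{i'}^0$ be the orthogonal projection of $\nu_{ii'}$ on the span in (13), and let $T_{ii}=(1+\sum_jW_{ji}^2)^{1/2}$. Require

$$|b_i-(T_{ii}^2b_i^0-\nu_{ii})|\le\delta\quad(i\le m),\qquad \|\bar H_{cc}-r_0T^{-1}H_0T^{-\top}\|\le\delta.$$

The target for $b_i$ is an interior probability vector, so this event has probability at least $c\delta^{d+1}$. The derivative of $T$ in $r_0$ is $O(x^2)$. Thus the events for $r_0$ on a grid of spacing $C\delta$ are disjoint, and their union has probability at least $c\delta^d$. Altogether we have constructed a set of prior mass at least $c\delta^d\Phi(x)$.

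*The divergence.* On this set put $\tilde H=\bar H/r_0$. Since $x^4\le x^3\le\delta$,

$$\tilde H_{cc}=T^{-1}H_0T^{-\top}+O(\delta),\qquad D_y^c+W^\top D_y^gW=T^\top D_y^0T+O(\delta). \tag{14}$$

Let $v=(v^c,v^g)\ge0$ and $v'=\tilde HDv$, where $D$ is some $D_y$ or $I$.

If $|v^g|\le|v^c|$, then every entry of $v'^c$ is of order $|v^c|$, and $|v'^g|\le Cx|v'^c|$. If moreover $|v^g|\le Cx|v^c|$, then $v'^c=H_0D^cv^c+O(x^2|v^c|)$ and $v'^g=\tilde H_{gc}D^cv^c+O(x^2|v^c|)$. Therefore

$$v'^g=Wv'^c+O(x^2|v'^c|). \tag{15}$$

The eigenvector equation gives $|\psi^g|=O(x)$. Hence (15) holds for $v_0=\psi$ and for all the forward vectors $v_{t+1}=\tilde HD_{y_t}v_t$. Using $\tilde H_{cg}=\tilde H_{cc}W^\top+O(x^3)$ and (14), these vectors satisfy

$$Tv'^c=H_0D^0\,Tv^c+O(\delta|v^c|),\qquad \psi^\top Dv=(T\psi^c)^\top D^0(Tv^c)+O(\delta|v^c|).$$

In Hilbert's projective metric, a positive diagonal matrix is an isometry and a positive matrix is a strict contraction (Birkhoff, 1957). Taking $D=I$ shows that $T\psi^c$ is within $O(\delta)$ of $\psi^0$ in this metric. It follows that $Tv_t^c$ stays within $O(\delta)$ of the true forward vector, uniformly in $t$ and in the data.

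The predictive probabilities $\psi^\top D_yv_t/\psi^\top v_t$ are thus within $O(\delta)$ of the true ones, which are bounded below. Each observation contributes $O(\delta^2)$ to the divergence. ∎

### C. PROOF OF LEMMA 6

The first step is the usual evidence bound (Ghosal et al., 2000). On the set of Lemma 5 we have $\mathbb E_0\log^+(P_0/P_\theta)\le C+1$. Jensen's and Markov's inequalities give

$$\int (P_\theta/P_0)\,d\Pi\ge\delta^d\Phi(x)/O_{P_0}(1).$$

Chebyshev's inequality gives $P_0(\mathcal Y(\theta_0))\to1$. Also,

$$\mathbb E_0\Big[1_{\mathcal Y(\theta_0)}\int_{\mathcal B_n}(P_\theta/P_0)\,d\Pi\Big]=\Pr(\mathcal B_n\cap\mathcal Y(\theta_0)).$$

It therefore suffices that this probability be $o(\delta^d\Phi(x))$. Taking $x=\sqrt\delta$ proves (ii).

For (i) we average over $\theta_0$, in the spirit of Rissanen (1986). On a small $\mathcal K$, the parameter $\theta_0$ is a Lipschitz function of its three-letter law, by the argument of Anandkumar et al. (2012). Indeed, the matrices $M_y^0=C_0^{-\top}D_y^0C_0^{-1}$ are fixed linear functions of that law, and

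$$\Big(\sum_{y'}M_{y'}^0\Big)^{-1}M_y^0=C_0D_y^0C_0^{-1}.$$

Diagonalizing a fixed combination with simple spectrum recovers $B_0$. The two-letter law then recovers $H_0$.

For fixed data, the set of $\theta_0\in\mathcal K$ for which $\mathcal Y(\theta_0)$ occurs thus has measure $\lesssim\delta^d$. By Fubini's theorem,

$$\int_{\mathcal K}\frac{\Pr(\mathcal B_n\cap\mathcal Y(\theta_0))}{\delta^d\Phi(x_n)}\,d\theta_0\lesssim n^{-c}.$$

This is summable over powers of two, so the integrand tends to zero almost everywhere. ∎

### D. PROOFS OF LEMMAS 7 AND 8

*Lemma 7.* Both $\sum_{j>k}w_j$ and the sum of the entries of $\bar H$ outside the leading block have expectation $O((\alpha/(1+\alpha))^k)$. Gamma variables have exponential tails, and $r\ge\gamma_{11}w_1^2$. Hence the complement of $\mathcal G$ is negligible. On $\mathcal G$, the equation $\psi=H\psi$ gives $\sum_{j>k}\psi_j^2\le e^{-2L^2}$. The hidden path therefore stays in $[k]$ outside a negligible event.

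Next we use a finite form of the bound of Donsker and Varadhan (1975). Fix a possible value of $\varphi$, and let $\tilde a_{jl}=h_{jl}\varphi_l/(H\varphi)_j$, which is a stochastic matrix. A path with occupation vector $\varphi^2$ has probability at most

$$\prod_{t<n}h_{s_ts_{t+1}}=\frac{\varphi_{s_0}}{\varphi_{s_n}}\prod_{t<n}\frac{(H\varphi)_{s_t}}{\varphi_{s_t}}\prod_{t<n}\tilde a_{s_ts_{t+1}}\le 3\sqrt{n+1}\,(\varphi^\top H\varphi)^n\prod_{t<n}\tilde a_{s_ts_{t+1}},$$

by the inequality of arithmetic and geometric means. The last product sums to at most $k$ over paths, and $\varphi$ has at most $(n+2)^k=e^{O(L^4)}$ possible values. So the event $\varphi^\top H\varphi<1-L^5/n$ is negligible.

Let $\omega(j_0,\dots,j_\ell)=\varphi_{j_0}^2a_{j_0j_1}\cdots a_{j_{\ell-1}j_\ell}$. Apply Azuma's inequality to the indicator of a word starting at time $t$, centered by its conditional mean given $s_t$, separately on each residue class of $t$ modulo five. Outside a negligible event, every word frequency is within $O(L\delta)$ of the probability of that word when the hidden states have law $\omega$.

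Let $\omega^{\rm rev}$ be the time reversal of $\omega$. Since $a_{jl}a_{lj}=h_{jl}^2$, we have $\sqrt{\omega\,\omega^{\rm rev}}=\varphi_{j_0}h_{j_0j_1}\cdots h_{j_{\ell-1}j_\ell}\varphi_{j_\ell}$. The Cauchy–Schwarz inequality and $I-H^\ell\preceq\ell(I-H)$ give

$$\sum\big|\omega-\sqrt{\omega\,\omega^{\rm rev}}\big|\le(2-2\varphi^\top H^\ell\varphi)^{1/2}=O(L^{5/2}\delta).$$

Together with the definition of $\mathcal Y(\theta_0)$, this proves (6). ∎

*Lemma 8.* Consider the entries of the errors in (8) and the squared Frobenius norms of the errors in (9). Expand them using $U=HVC_0$, and insert $I=\sum_yD_y$ where needed. Each becomes an affine function, with bounded coefficients, of the quantities $\varphi^\top D_{y_0}H\cdots HD_{y_\ell}\varphi$ with $\ell\le4$.

Each vanishes when $(H,B,\varphi)$ is replaced by $(H_0,B_0,\psi^0)$, since then $U=I$. By (6), each is $\tilde O(\delta)$. ∎

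### E. PROOF OF LEMMA 9

The claim is trivial if $K=2$ or $\rho=\rho_0$. Otherwise, after halving $\rho$, it suffices to bound the probability of a match for which the $q$-th singular value of $X(\rho)$ is at least $\rho$.

Put $M_y=V^\top HD_yHV$ and $M=\sum_yM_y$. Consider the commutator expressions of Strassen (1983),

$$F_{yy'}=M_y\operatorname{adj}(M)M_{y'}-M_{y'}\operatorname{adj}(M)M_y.$$

For fixed $(H,\varphi)$, $F$ is a polynomial map of bounded degree in the first $k$ rows of $B$. It does not depend on $\theta_0$. Replacing each $M_y$ by $C_0^\top M_yC_0=U^\top D_yU$ replaces $F$ by $\det(C_0)^2C_0^\top FC_0$. Since $F$ vanishes on diagonal tuples, (8) gives $F=\tilde O(\delta)$ at a match.

We differentiate at a match, in these transformed coordinates. Take the direction $\dot b_j=\rho\,\xi_j/(|u_j|+\rho)$, where each $\xi_j\in\mathbb R^K$ has coordinate sum zero and $\sum_j|\xi_j|^2\le1$. By (9), $\varphi_j\lesssim|u_j|+\rho$, and so $\dot V=\tilde O(\rho)$. By (9) again, with $E=H_0U^\top\dot VC_0$,

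$$C_0^\top\dot M_yC_0=U^\top\dot D_yU+D_y^0E+E^\top D_y^0+\tilde O(\sqrt\delta\,\rho).$$

At a cost of $\tilde O(\delta)$, we may evaluate the differential of $F$ at the diagonal tuple $(D_y^0)$. There it annihilates the terms containing $E$, which form an infinitesimal congruence. Since $\sum_y\dot D_y=0$, the $(i,i')$ entry of the transformed $\dot F$, as an array in $(y,y')$, is

$$\rho\Big(\sum_jX(\rho)_{j,\{i,i'\}}\,\xi_j\Big)\wedge(b_{i'}^0-b_i^0)+\tilde O(\sqrt\delta\,\rho).$$

The error is $o(\rho^2)$ because $\rho\ge\rho_0$. On vectors of sum zero, the wedge with $b_{i'}^0-b_i^0$ has $K-2$ singular values bounded below. For $q=p$ use all pairs, and for $q=1$ use the column of $X(\rho)$ of largest norm. In either case the Jacobian of $F$ has at least $\kappa=q(K-2)$ singular values of size at least $c\rho^2$.

By the Cauchy–Binet formula, some $\kappa\times\kappa$ minor of the Jacobian is $\gtrsim\rho^{2\kappa}$ in modulus. There are only polylogarithmically many minors. Fix one, and freeze the other coordinates of $B$. By Bézout's theorem, the resulting polynomial map $\mathbb R^\kappa\to\mathbb R^\kappa$ takes each value at a bounded number of nonsingular points.

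The area formula now shows that the set where this map is $\tilde O(\delta)$ and its Jacobian is $\gtrsim\rho^{2\kappa}$ has measure $\lesssim(\delta/\rho^2)^\kappa$. The selected coordinates lie in at most $\kappa$ rows of $B$, and these rows have bounded densities. Integrating over the frozen coordinates completes the proof. ∎

### F. PROOF OF LEMMA 10

Let $\Lambda$ be a sufficiently large fixed power of $L$. The factors hidden in $\lesssim$ do not depend on $\Lambda$. Fix $\rho$ and a dyadic number $\hat r$ with $\hat r/2<r\le\hat r$. There are $O(L^2)$ such choices. Put

$$J=\{j\le k:w_j\ge\hat r/\Lambda\},\qquad J'=\{j\in[k]\setminus J:w_j\ge\rho\Lambda\}.$$

We show that both sets have size $O(L/\log L)$.

*The set $J$.* By the Poisson representation restricted to $\chi\in[1,2]$, the number of sticks in $[\hat r/\Lambda,\hat r\Lambda]$ has tails bounded by a constant times those of a Poisson variable of mean $O(\log L)$.

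Let $j_*$ index the largest stick. If $w_j>\hat r\Lambda$, then $\bar h_{jj_*}\le r$ forces $\gamma_{jj_*}\le2k/\Lambda$. Given $w$, these are independent events of probability at most $1/L$. Hence $|J|\le CL/\log L$ outside an event of probability $O(n^{-a_*-1})$.

*Nondegeneracy.* Let $\Xi$ have rows $w_lu_l/r$, and let $\sigma_m\le\sigma_{m-1}$ be its two smallest singular values. Choose bounded $f_i$ with $B_0f_i=e_i$. By (8),

$$\sum_{j,l}h_{jl}\,(b_j\cdot f_i)(b_l\cdot f_{i'})\,u_j^\top u_l=h^0_{ii'}\,e_ie_{i'}^\top+\tilde O(\delta).$$

Take antisymmetric parts, which removes the terms with $j=l$. Evaluate on the right singular vectors of $\Xi$ for $\sigma_m$ and $\sigma_{m-1}$. The left side is $\lesssim r\sigma_m\sigma_{m-1}$. For some $i\ne i'$ the right side is at least $c$ in modulus. Since $\|\Xi\|\lesssim1/r$,

$$\sigma_m\sigma_{m-1}\gtrsim1/r,\qquad\sigma_m\gtrsim1. \tag{16}$$

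Write $\Xi=Y\Xi_S$ as in (12). By (16), the rows $Y_l$ with $l\notin J$ are $\tilde O(1/\Lambda)$. In particular $S\subset J$.

*The set $J'$.* Since $\rho_p=\rho$, there is a symmetric matrix $Q$ of norm one and zero diagonal such that

$$|u_jQu_j^\top|\le C\rho(|u_j|+\rho)\quad\text{for all }j. \tag{17}$$

As $Q$ has trace zero, its second singular value is at least $c$.

For $j\in J'$ we have $h_{jj}\lesssim1/\Lambda$, so $H_0-h_{jj}I$ is well conditioned. Row $j$ of $HU=UH_0+\tilde O(\sqrt\delta)$ reads

$$u_j=w_j\,o_j\,\Xi_S(H_0-h_{jj}I)^{-1}+\tilde O(\sqrt\delta),\qquad o_j=\sum_{l\ne j}\gamma_{jl}Y_l.$$

Define

$$Q_j=\Xi_S(H_0-h_{jj}I)^{-1}Q\,(H_0-h_{jj}I)^{-1}\Xi_S^\top.$$

Taking second exterior powers and using (16) gives $\|Q_j\|\gtrsim1/r$. Since $|u_j|+\rho\lesssim w_j/r$, inequality (17) yields

$$|o_jQ_jo_j^\top|\lesssim\frac{\rho}{w_jr}\lesssim\frac{\|Q_j\|}\Lambda. \tag{18}$$

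Now condition on $w$ and on the diagonal of $\bar H$. Discretize the unknowns as follows:

- Round $Y_l$ to precision $1/\Lambda$ for $l\in J\setminus S$.
- Replace $Y_l$ by zero for $l\notin J$.
- Round the boundedly many entries of $(\Xi_S,H_0,Q,r)$ to precision $n^{-C}$.

Since $r\ge n^{-3a_*}$, inequality (18) persists with $Q_j\ne0$. Including the choice of $S$, there are at most $n^C(C\Lambda)^{m|J|}\le n^{C'}$ rounded configurations.

For a fixed configuration, the matrices $Q_j$ are fixed and the vectors $o_j$, $j\in J'$, are independent. Each $o_j$ has a bounded density, because $Y_S=I$, and on $\mathcal G$ it has norm $\lesssim1$. Integrating first along a leading eigenvector of $Q_j$ shows that (18) and this norm bound hold with probability $\lesssim\Lambda^{-1/2}$. This is at most $1/L$ for large $\Lambda$.

The union bound is $n^{C'}L^{-|J'|}$. It is at most $n^{-a_*-1}$ once $|J'|\ge C''L/\log L$. This proves the first assertion.

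*The probability of $\mathcal F(\rho)$.* We may assume $x=\rho L^C<1$. In (10), take $f=1$ up to $x$ and $f=\vartheta\in(0,1)$ beyond $x$. Then

$$\Pi(\mathcal F(\rho))\le C\,\vartheta^{-CL/\log L}\,x^{\alpha(1-\vartheta)}.$$

Choosing $\vartheta=1/\log L$ gives $\rho^\alpha n^{o(1)}$. Finally, on $\mathcal G$ the inequality $r<n^{-\varepsilon}$ forces $\gamma_{j_*j_*}\le4k^2n^{-\varepsilon}$. Given $w$, this has probability $\lesssim n^{-\varepsilon}$. ∎

### G. PROOF OF LEMMA 11

In this proof only, $\lesssim$ and $\tilde O$ hide factors $n^{C\varepsilon}$.

By the definition of $\rho_1$, all coordinates of $u_j$ except the largest in modulus are $O(\rho_1)$. Let $i(j)$ be the position of the largest, and let $z_j$ be its value. The matrix $Z$ with rows $z_je_{i(j)}^\top$ satisfies

$$Z^\top Z=I+\tilde O(\sqrt\delta),\qquad\bar HZ=rZH_0+\tilde O(\sqrt\delta). \tag{19}$$

By (7), $|z_j|\lesssim w_j+\sqrt\delta$.

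In each class $\{j:i(j)=i\}$ choose a state $j_i$ maximizing $|z_j|$, and let $S=\{j_1,\dots,j_m\}$. Then $z_{j_i}^2\ge1/(2k)$, and hence $w_{j_i}\gtrsim1$. By the Eckart–Young theorem, $R$ is at most the Frobenius norm of the rows of $H$ outside $S$. Thus $R\ge\zeta$ forces $w_j\gtrsim\zeta$ for some $j\in[k]\setminus S$.

Fix $w$ and $S$. Let $x=\sqrt\delta\,n^{C_1\varepsilon}$, with $C_1$ chosen below, and put $J=\{j\in[k]\setminus S:w_j\ge x\}$. The states outside $S\cup J$ contribute only $\tilde O(x^2)$ to $Z^\top Z$ and to $\bar HZ$. For small $\varepsilon$ this is less than $\sqrt\delta$. So (19) holds on $S\cup J$ alone, with hidden exponents independent of $C_1$.

*Counting.* Round the unknowns to precision $\sqrt\delta$.

- The pair $(H_0,r)$ has $\lesssim\delta^{-m(m+1)/4}$ possible values.
- For each $j\in J$, the pair $(i(j),z_j)$ has $\lesssim w_j/\sqrt\delta$ values.
- The first equation in (19) then leaves $\lesssim1$ values for each $z_{j_i}$.

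*Probability for fixed values.* Condition on $w^d$ and on the couplings within $J$. For $j\in J$, entry $(j,i)$ of the second equation in (19) involves just one remaining variable, $\gamma_{jj_i}$. Its coefficient is $\gtrsim w_j$ in modulus. These $m|J|$ conditions are independent, and each has probability $\lesssim\sqrt\delta/w_j$.

Given those couplings as well, the entries $(j_i,i')$ with $i\le i'$ confine each coupling within $S$ to an interval of length $\tilde O(\sqrt\delta)$. Together these conditions have probability $\lesssim\delta^{m(m+1)/4}$, which cancels the count for $(H_0,r)$.

The net factor for each $j\in J$ is $\lesssim(\sqrt\delta/w_j)^{m-1}$. Since $m\ge2$, it is at most $x/w_j$ for a suitable $C_1$. The conditional probability given $w$, for this $S$, is therefore

$$\lesssim\prod_{j\in[k]\setminus S}\min\{1,x/w_j\}.$$

One factor is $\lesssim\sqrt\delta/\zeta$. Remove it, sum over its index and over $S$, and apply (11) with $q=m+1$. ∎

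### H. PROOF OF LEMMA 12

By Lemma 8, the leading block of $H$ has $m$ eigenvalues of modulus at least $c$. Its other singular values are at most $\zeta$, because compression does not increase singular values.

Apply (12) to the matrix of its $m$ leading eigenvectors. This gives

$$H=YMY^\top+O(\zeta),\qquad Y_S=I,\qquad\|M^{-1}\|\lesssim1.$$

Taking Schur complements and multiplying by $r\lesssim1$, we obtain

$$\bar h_{jj}=\bar H_{jS}\bar H_{SS}^{-1}\bar H_{Sj}+\tilde O(\zeta)\qquad(j\in[k]\setminus S). \tag{20}$$

Fix $S$, and condition on $w$, on the off-diagonal couplings and on $\bar H_{SS}$. The events (20) are then independent.

Recall that $\bar h_{jj}=\gamma_{jj}w_j(w_j+w_j^d)$. Given $w_j^d$, the $j$-th event has probability at most $\min\{1,\tilde O(\zeta)/(w_jw_j^d)\}$. With $c=\min(1,\alpha_d)/2$ we have $\mathbb E(w_j^d)^{-c}<\infty$. Averaging over $w_j^d$ therefore gives the bound $\min\{1,(x/w_j)^c\}$, where $x=\zeta L^C$.

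Summing over $S$ and applying (11) bounds the probability that $\mathcal G$ holds and (20) holds for some $S$ by $\tilde O(\zeta^\alpha)$. ∎
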